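\documentclass[onecolumn,11pt,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gain}{\mathcal{G}}
\newcommand{\Bode}{\mathcal{B}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Entropy Gain Theorem for Linear Time-Invariant Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a causal, stable, rational discrete-time filter whose impulse response starts with $1$, driven by an entropy-balanced input.
Add to its output an independent disturbance that has finite differential entropy in a $\kappa$-dimensional space of square-summable sequences, and suppose the output entropies are finite.
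A theorem of Derpich, M\"uller and {\O}stergaard says that the differential entropy rate then increases by at most the sum of $\log|\rho|$ over the $\kappa$ largest zeros $\rho$ of $G$ outside the unit circle (all of them, if there are fewer), and that this bound is attained.
In this note we give a short, self-contained proof.
We move the disturbance to the input of the filter and expand it in partial fractions, which removes the need for asymptotic results on Toeplitz matrices.
Under the same hypotheses, the argument shows that the limit defining the gain exists and gives its exact value for every disturbance space.
It needs no moment assumptions, and it also covers a random initial state.
\end{abstract}

\section{Introduction}\label{sec:intro}
The question of how a linear time-invariant (LTI) filter changes the entropy of a signal goes back to Shannon~\cite[Theorem~14]{shannon}.
In discrete time, his formula predicts that a filter $G$ adds the mean of $\log|G(e^{j\omega})|$ to the differential entropy rate.
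If $G$ is causal, stable and rational, with $G(\infty)=1$, Jensen's formula turns this mean into
\begin{align}\label{eq:jensen}
\frac{1}{2\pi}\int_{-\pi}^{\pi}\log|G(e^{j\omega})|\,d\omega=\sum_{i=1}^{m}\log|\rho_i|\triangleq\Bode(G),
\end{align}
where $\rho_1,\dots,\rho_m$ are the zeros of $G$ outside the unit circle, called its \emph{non-minimum phase} (NMP) zeros.
Yet such a filter, started at rest, acts on the first $n$ samples by a matrix of determinant one, and so adds no entropy at all.

A little extra randomness restores the gain.
Martins and Dahleh~\cite{martins} traced it, in feedback loops, to a random initial state.
Kim~\cite{kim} obtained it for Gaussian inputs by adding a Gaussian sequence of finite length to the output.
The general result is due to Derpich, M\"uller and {\O}stergaard~\cite{dmo}, who introduced for this purpose the class of \emph{entropy-balanced} inputs.\footnote{A journal version appeared as~\cite{dmo21}. We have not examined its text; all statement numbers and comparisons refer to~\cite{dmo}.}
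For these inputs, their Theorem~2 gives tight bounds on the gain caused by a finite-dimensional disturbance.
Their Theorems~3 and~4 show that the gain is $\Bode(G)$ for a disturbance on the first $m$ samples and for a random initial state.

The proof in~\cite{dmo} works in the singular-vector basis of the $n\times n$ convolution matrix.
It imports the singular-value asymptotics of Hashimoto and Arimoto~\cite{hashimoto} and extends them to filters with poles.
To attain the bound, it also needs the fact that minimum-phase filtering preserves entropy balance, and a separate argument that the relevant singular vectors keep some mass on the first $m$ coordinates.

Our proof uses none of these steps.
Inverting the filter turns the output into the input plus $M_ns$, where $s$ holds the coordinates of the disturbance and $M_n$ has a \emph{fixed} number of columns.
An entropy estimate shows that this adds $\frac12\log\det(I+M_n^TM_n)+o(n)$ to the entropy, and a partial-fraction expansion evaluates the determinant.
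The outcome is an exact formula for the gain (Theorem~\ref{thm:exact}).
Theorems~2--4 of~\cite{dmo}, which keep their numbers here, then come down to counting the roots of a polynomial.
We make explicit one hypothesis that is tacit in~\cite{dmo}, namely that the output entropies are finite; the statements fail without it (Remark~\ref{rem:finite}).

Several ingredients have precedents.
Rotating the disturbance onto a few coordinates is the device that~\cite[Remark~1]{dmo} applies to input disturbances.
Moving a signal through the inverse filter is standard in Gaussian feedback coding~\cite[eqs.~(31)--(32)]{liuelia09}.
In that Gaussian setting, the information rate about the full initial state of an unstable recursion is known~\cite[Proposition~6]{liuelia05},~\cite[Theorem~2.1]{suhan}, and the proof in~\cite{suhan} rescales the growing modes much as our Lemma~\ref{lem:det} does.
Replacing moments by the entropy of the integer part goes back to R\'enyi~\cite{renyi}; see~\cite[Theorem~6]{stotz} for its use in additive-noise channels of fixed dimension.

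Section~\ref{sec:problem} states the problem and Section~\ref{sec:geometry} describes the idea.
Sections~\ref{sec:disturb} and~\ref{sec:state} treat output disturbances and initial states, and Section~\ref{sec:implications} draws some further consequences.
The theorems are proved where they are stated, and the lemmas in the appendix.

\subsection{Notation}
We write $x_1^n$ for the column vector $[x_1\ \cdots\ x_n]^T$, and $\fl{x}$ for the entrywise integer part of $x$.
Discrete and differential entropies are denoted by $H$ and $h$.
Saying that $h(x)$ is finite means that $x$ has a density $f$ with $\Ex|\log f(x)|<\infty$.
Logarithms are natural, and $\log^+t=\max\{\log t,0\}$.
An empty vector has entropy $0$ and an empty matrix has determinant $1$.
For a matrix $M$ with $\kappa$ columns, conjugate transpose $M^*$ and singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, we put
\begin{align}\label{eq:L}
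L(M)\triangleq\sum_i\log^+\sigma_i(M)=\tfrac12\log\det(I+M^*M)+O(1),
\end{align}
where the error is at most $\frac{\kappa}{2}\log2$ in magnitude.

\section{Problem Definition and Assumptions}\label{sec:problem}
Let $G(z)=\sum_{k\ge0}g_kz^{-k}$, and let $G_n$ be the lower triangular Toeplitz matrix with first column $[g_0\ \cdots\ g_{n-1}]^T$.
The input process $u$ and the output process $y$ are real and related by
\begin{align}\label{eq:system}
y_1^n=G_nu_1^n+\Phi_ns,\qquad n\ge1,
\end{align}
where $\Phi_n$ consists of the first $n$ rows of a real matrix $\Phi$ with infinitely many rows.

\begin{assu}\label{as:G}
The filter $G$ is real, causal, stable and rational, with $g_0=1$.
Its NMP zeros, repeated according to multiplicity, are ordered so that $|\rho_1|\ge\cdots\ge|\rho_m|>1$.
\end{assu}

\begin{assu}\label{as:s}
The matrix $\Phi$ has $\kappa<\infty$ columns, which are square summable and linearly independent.
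The random vector $s\in\R^\kappa$ is independent of $u$, and $h(s)$ is finite.
\end{assu}

\begin{assu}\label{as:y}
The entropy $h(y_1^n)$ is finite for all large $n$.
\end{assu}

Zeros on the unit circle and distinct zeros of equal magnitude are allowed.
The quantity of interest is the \emph{entropy gain}
\begin{align}\label{eq:gain}
\Gain\triangleq\lim_{n\to\infty}\frac1n\bigl(h(y_1^n)-h(u_1^n)\bigr).
\end{align}

\section{Geometric Interpretation}\label{sec:geometry}
Since $\det G_n=1$, we may undo the filter without changing the entropy:
\begin{align}\label{eq:invert}
h(y_1^n)=h(u_1^n+M_ns),\qquad M_n\triangleq G_n^{-1}\Phi_n.
\end{align}
In these coordinates the input is undistorted, and the disturbance smears it along at most $\kappa$ directions.
The gain measures how fast the volume of the smear grows.

\subsection{An Illustrative Example}
Take $G(z)=1-\rho z^{-1}$ with $\rho>1$, and add a scalar $s$ to the first output sample.
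Then $M_n=[1\ \rho\ \cdots\ \rho^{n-1}]^T$.
If $s,u_1,u_2,\dots$ are independent standard Gaussians,~\eqref{eq:invert} gives
\[
h(y_1^n)-h(u_1^n)=\tfrac12\log(1+\|M_n\|^2)=n\log\rho+O(1).
\]
If the disturbance is instead $s$ times the sequence $1,-\rho,0,0,\dots$, then $M_n=[1\ 0\ \cdots\ 0]^T$ and the gain is zero.
What matters is whether the disturbance excites the growing mode of $1/G$.

\subsection{Entropy-Balanced Processes}
\begin{defn}[{\cite[Definition~1]{dmo}}]\label{def:balanced}
The process $u$ is entropy balanced if $h(u_1^n)$ is finite for all large $n$ and, for each fixed $\nu$,
\[
h(P_nu_1^n)=h(u_1^n)+o(n)
\]
whenever the matrices $P_n\in\R^{(n-\nu)\times n}$ have orthonormal rows.
\end{defn}

Since the sequence $P_n$ is arbitrary, the error is uniform in $P_n$.
Let $O_n$ be an orthogonal matrix and split $O_nu_1^n=(a,b)$, with $a\in\R^\nu$.
Applying the definition to $(Pa,b)$ and to $b$, and subtracting, we get
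\begin{align}\label{eq:balance}
h(Pa\,|\,b)=o(n),\qquad\text{uniformly over $P$ with orthonormal rows.}
\end{align}

The only information about tails that we use is
\begin{align}\label{eq:tails}
H(\fl{u_1})<\infty,\qquad H(\fl{s})<\infty.
\end{align}
This is immediate if $u_1$ and $s$ have finite variance.
Lemma~\ref{lem:tails} in the appendix, which is needed only when they do not, shows that~\eqref{eq:tails} always holds for an entropy-balanced input under Assumptions~\ref{as:G}--\ref{as:y}.
Entropy balance then carries the bound on $u_1$ over to all other directions.

\begin{lem}\label{lem:cells}
Let $u$ be entropy balanced, fix $\nu$, and let $O_nu_1^n=(a,b)$ as above, where the first row of $O_n$ is $[1\ 0\ \cdots\ 0]$.
Then $H(\fl{a}\,|\,b)=o(n)$.
\end{lem}

\section{Entropy Gain due to External Disturbances}\label{sec:disturb}
The proof rests on two lemmas.
The first contains all the probability and does not involve the filter.

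\begin{lem}\label{lem:entropy}
Let $u$ be entropy balanced, and let $s\in\R^\kappa$ be independent of $u$, with $h(s)$ and $H(\fl{s})$ finite.
Then, for any sequence of matrices $M_n\in\R^{n\times\kappa}$,
\[
h(u_1^n+M_ns)=h(u_1^n)+L(M_n)+o(n).
\]
\end{lem}

The second is deterministic.
Let $\phi_1,\phi_2,\dots$ be the rows of $\Phi$, and put $\Phi(z)=\sum_{k\ge0}\phi_{k+1}z^{-k}$.
Both $\Phi(z)$ and $G(z)$ are analytic for $|z|>1$, including $z=\infty$.
Subtracting the principal parts of their quotient at the NMP zeros, we obtain
\begin{align}\label{eq:pf}
\frac{\Phi(z)}{G(z)}=\sum_{i=1}^m\frac{c_i}{(1-\rho_iz^{-1})^{\mu_i}}+E(z),\qquad
\mu_i\triangleq\#\{k\ge i:\rho_k=\rho_i\},
\end{align}
where $c_i\in\Cx^{1\times\kappa}$ and $E(z)$ is a power series in $z^{-1}$ that converges for $|z|>1$.
Let $C$ be the $m\times\kappa$ matrix with rows $c_i$.
At each repeated zero, the terms of~\eqref{eq:pf} are listed from the highest-order pole downwards.
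Hence, for $r\le m$ and $\xi\in\Cx^\kappa$,
\begin{align}\label{eq:roots}
c_1\xi=\cdots=c_r\xi=0\iff\Phi(z)\xi\text{ vanishes at }\rho_1,\dots,\rho_r\text{, counting multiplicity.}
\end{align}
Call a set $S\subseteq\{1,\dots,m\}$ \emph{independent} if the rows $c_i$, $i\in S$, are linearly independent over $\Cx$.
The empty set is independent.

\begin{lem}\label{lem:det}
Let $G$ and $\Phi$ be as in Assumptions~\ref{as:G} and~\ref{as:s}. Then
\[
\lim_{n\to\infty}\frac1nL(G_n^{-1}\Phi_n)=\max_{S\text{ independent}}\ \sum_{i\in S}\log|\rho_i|.
\]
\end{lem}

Together, the two lemmas determine the gain.

\begin{thm}\label{thm:exact}
Let $u$ be entropy balanced and let Assumptions~\ref{as:G}--\ref{as:y} hold.
Then the limit~\eqref{eq:gain} exists, and
\begin{align}\label{eq:exact}
\Gain=\max_{S\text{ independent}}\ \sum_{i\in S}\log|\rho_i|.
\end{align}
\end{thm}
\begin{proof}
By~\eqref{eq:tails}, Lemma~\ref{lem:entropy} applies to~\eqref{eq:invert}.
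Divide by $n$ and use Lemma~\ref{lem:det}.
\end{proof}

The two main theorems of~\cite{dmo} on output disturbances follow.

\begin{thm}\label{thm:bounds}
Let $u$ be entropy balanced, let Assumptions~\ref{as:G}--\ref{as:y} hold, and put $\bar\kappa=\min\{\kappa,m\}$.
Then
\begin{align}\label{eq:bounds}
0\le\Gain\le\sum_{i=1}^{\bar\kappa}\log|\rho_i|.
\end{align}
For every $G$ and $\kappa$, each bound is attained by some $\Phi$ with orthonormal columns.
Moreover, let $G_n=Q_n^T\diag(d_{n,1},\dots,d_{n,n})R_n$ be a singular-value decomposition (SVD) with $d_{n,1}\le\cdots\le d_{n,n}$, and let $B_n$ consist of the first $\bar\kappa$ rows of $Q_n\Phi_n$.
The upper bound is attained whenever $\liminf_{n\to\infty}\det(B_nB_n^T)>0$.
\end{thm}
\begin{proof}
An independent set has at most $\bar\kappa$ elements, so~\eqref{eq:exact} gives~\eqref{eq:bounds}.

To attain the lower bound, let the columns of $\Phi$ be an orthonormal basis for the responses of $G$ to inputs supported on the first $\kappa$ samples.
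Then $\Phi(z)/G(z)$ is a polynomial in $z^{-1}$, so $C=0$ and $\Gain=0$.

To attain the upper bound, take $\Phi=[I_\kappa\ 0]^T$.
If $\xi\ne0$ is supported on its first $\bar\kappa$ entries, then $\Phi(z)\xi$ is a nonzero polynomial in $z^{-1}$ of degree less than $\bar\kappa$, and so it cannot have $\bar\kappa$ roots.
By~\eqref{eq:roots}, the leading $\bar\kappa\times\bar\kappa$ block of $C$ is nonsingular.
Thus $\{1,\dots,\bar\kappa\}$ is independent.

For the last claim we compare with this example.
Since $\|B_n\|$ is bounded, the hypothesis gives a $\delta>0$ with $B_nB_n^T\succeq\delta^2I$ for all large $n$.
The first $\bar\kappa$ rows of $R_nM_n$ form the matrix $\diag(d_{n,1}^{-1},\dots,d_{n,\bar\kappa}^{-1})B_n$.
Let $M_n'$ consist of the first $\bar\kappa$ columns of $G_n^{-1}$.
Deleting rows or columns cannot increase singular values, so
\[
\sigma_i(M_n)\ge\delta\,d_{n,i}^{-1}=\delta\,\sigma_i(G_n^{-1})\ge\delta\,\sigma_i(M_n'),\qquad i\le\bar\kappa.
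\]
Hence $L(M_n)\ge L(M_n')-O(1)$.
Now $L(M_n)/n\to\Gain$, while $M_n'$ corresponds to $\Phi=[I_{\bar\kappa}\ 0]^T$, so that $L(M_n')/n$ tends to the upper bound by Lemma~\ref{lem:det}.
\end{proof}

\begin{thm}\label{thm:short}
Let $u$ be entropy balanced and let Assumptions~\ref{as:G}--\ref{as:y} hold, with a disturbance that equals $s\in\R^m$ on the first $m$ samples and vanishes afterwards.
Then $\Gain=\Bode(G)$.
\end{thm}
\begin{proof}
This is the example $\Phi=[I_\kappa\ 0]^T$ of the preceding proof, with $\kappa=m$.
\end{proof}

\begin{rem}\label{rem:finite}
Assumption~\ref{as:y} is not listed in~\cite{dmo}, whose proof works with the covariance matrices of the input and the disturbance.
It costs no generality, since~\eqref{eq:gain} cannot be finite without it.
Given the other hypotheses, Lemmas~\ref{lem:entropy} and~\ref{lem:tails} show that it is equivalent to $H(\fl{s})<\infty$, so it holds when $s$ has finite variance.
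It can fail, by an example of a known type (cf.~\cite{bobkov}).
Let $(p_k)$ be a probability distribution of infinite entropy, and let $s$ be uniform on $\bigcup_k[k,k+p_k)$.
Then $h(s)=0$, but $H(\fl{s})=\infty$.
\end{rem}

\section{Entropy Gain due to a Random Initial State}\label{sec:state}
Let $G$ have order $p$, and take a minimal realization with state matrix $A\in\R^{p\times p}$ and output row $\gamma$.
An initial state $x_0$ adds $\gamma A^{k-1}x_0$ to the $k$-th output sample.
This is~\eqref{eq:system} with $s=x_0$ and $\Phi(z)=\gamma(I-z^{-1}A)^{-1}$.

\begin{thm}\label{thm:state}
Let $u$ be entropy balanced,\footnote{The statement of~\cite[Theorem~4]{dmo} does not repeat this hypothesis, but its proof uses it.} let $x_0$ be independent of $u$ with $h(x_0)$ finite, and let Assumptions~\ref{as:G} and~\ref{as:y} hold.
Then $\Gain=\Bode(G)$.
\end{thm}
\begin{proof}
Stability and observability give Assumption~\ref{as:s}.
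By Cramer's rule,
\[
\Phi(z)\xi=\frac{\pi_\xi(z^{-1})}{\det(I-z^{-1}A)},\qquad\xi\in\Cx^p,
\]
where $\pi_\xi$ is a polynomial of degree less than $p$.
By observability, the linear map $\xi\mapsto\pi_\xi$ is injective, so every such polynomial occurs.
As $m\le p$, the vectors $\xi$ with $\deg\pi_\xi<m$ form an $m$-dimensional space.
A nonzero polynomial of degree less than $m$ cannot have $m$ roots, so~\eqref{eq:roots} shows that $C$ is injective on this space.
Thus $C$ has rank $m$, and $S=\{1,\dots,m\}$ is admissible in~\eqref{eq:exact}.
\end{proof}

\section{Some Implications}\label{sec:implications}
\subsection{Cases with No Entropy Gain}
Under the hypotheses of Theorem~\ref{thm:exact}, the gain is zero exactly when $C=0$, that is, when $\Phi(z)/G(z)$ has no pole outside the unit circle.
This covers minimum-phase filters, for which $m=0$.
It also covers a square-summable disturbance $\Psi s$ added at the input, for which $\Phi(z)=G(z)\Psi(z)$.
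These are the cases in~\cite[Corollary~1 and Theorem~1]{dmo}.

\subsection{Effective Entropy Gain}
Let $G$ satisfy Assumption~\ref{as:G}, with $g_k=0$ for $k>\eta$.
The complete response to $u_1^n$ is $\breve G_nu_1^n$, where $\breve G_n$ consists of the first $n$ columns of $G_{n+\eta}$.
Measured within the range of $\breve G_n$, its entropy exceeds a finite $h(u_1^n)$ by $\frac12\log\det(\breve G_n^T\breve G_n)$.
By Jacobi's identity for complementary minors, this determinant equals the Gram determinant of the last $\eta$ rows of $G_{n+\eta}^{-1}$.
Read backwards, these rows are the columns of $M_{n+\eta}$ for $\Phi=[I_\eta\ 0]^T$.
That matrix has the fixed nonsingular top block $G_\eta^{-1}$, so its singular values stay away from zero.
Since $\eta\ge m$, Lemma~\ref{lem:det} and the proof of Theorem~\ref{thm:bounds} give
\[
\tfrac12\log\det(\breve G_n^T\breve G_n)=L(M_{n+\eta})+O(1)=n\Bode(G)+o(n).
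\]
In view of~\eqref{eq:jensen}, this is~\cite[Theorem~5]{dmo}, which is derived there from the Grenander--Szeg\H{o} theorem.

\section{Conclusions}
For entropy-balanced inputs, and under Assumptions~\ref{as:G}--\ref{as:y}, the entropy gain is decided by which growing modes of the inverse filter the disturbance can excite independently.
These are read off from one partial-fraction expansion.
The bounds of~\cite{dmo}, their tightness, and the gain due to a random initial state all become statements about the rank of rows of a fixed $m\times\kappa$ matrix.

\appendix
\subsection{Proofs of Lemmas~\ref{lem:cells}--\ref{lem:det}}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
We have $a_1=u_1$, and $H(\fl{u_1})<\infty$ by Lemma~\ref{lem:tails}(i).
For $2\le i\le\nu$, put $w=a_i+a_1$.
Applying~\eqref{eq:balance} to $a_i$, to $w/\sqrt2$ and to $(a_1,a_i)$, we find
\[
I(a_i;w\,|\,b)=h(a_i\,|\,b)+h(w\,|\,b)-h(a_1,a_i\,|\,b)=o(n).
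\]
Once $w$ and $\fl{u_1}$ are known, $\fl{a_i}$ has at most two possible values.
Therefore
\[
H(\fl{a_i}\,|\,b)\le I(a_i;w\,|\,b)+H(\fl{a_i}\,|\,w)\le o(n)+H(\fl{u_1})+\log2.
\]
Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
If $w\in\R^d$ is random and $K\in[-1,1]^{k\times d}$, then knowing $\fl{w}$ confines $Kw$ to a cube of side $d$.
Hence, for any conditioning variable $b$,
\begin{align}\label{eq:cube}
h(Kw\,|\,b)\le H(\fl{w}\,|\,b)+k\log d.
\end{align}

Put $\nu=\kappa+1$.
For $n>\nu$, choose an orthogonal $O_n$ whose first row is $[1\ 0\ \cdots\ 0]$ and whose last $n-\nu$ rows are orthogonal to the columns of $M_n$.
With $O_nu_1^n=(a,b)$, we have
\[
O_n(u_1^n+M_ns)=(a+Ns,\,b),
\]
where $N\in\R^{\nu\times\kappa}$ has the same singular values as $M_n$.
Take an SVD $N=U_1^T\Sigma U_2$, with $U_1$ and $U_2$ square, and set $x=U_1a$ and $t=U_2s$.
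Since $h(b)=h(u_1^n)+o(n)$, it suffices to prove that $h(x+\Sigma t\,|\,b)=L(M_n)+o(n)$.
Split
\[
x+\Sigma t=(x'+\Sigma't',\ x''+\Sigma''t''),
\]
where the square block $\Sigma'$ holds the singular values greater than $1$.
Thus $\log\det\Sigma'=L(M_n)$.

\emph{Upper bound.}
Multiplying the first block by $(\Sigma')^{-1}$ lowers the entropy by $L(M_n)$.
The resulting vector is a linear function of $(a,s)$ with coefficients in $[-1,1]$.
By~\eqref{eq:cube} and Lemma~\ref{lem:cells},
\[
h(x+\Sigma t\,|\,b)\le L(M_n)+H(\fl{a}\,|\,b)+H(\fl{s})+O(1)=L(M_n)+o(n).
\]

\emph{Lower bound.}
Condition first on $t''$ and then on $x'$.
Since $t$ is independent of $(x,b)$,
\begin{align*}
h(x+\Sigma t\,|\,b)
&\ge h(x''\,|\,b)+h(x'+\Sigma't'\,|\,x'',b,t'')\\
&\ge h(x''\,|\,b)+h(\Sigma't'\,|\,t'')\\
&=h(x''\,|\,b)+L(M_n)+h(s)-h(t'').
\end{align*}
Here $h(x''\,|\,b)=o(n)$ by~\eqref{eq:balance}, and $h(t'')\le H(\fl{s})+\kappa\log\kappa$ by~\eqref{eq:cube}.
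\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
The rows of $M_n=G_n^{-1}\Phi_n$ are the first $n$ coefficients of $\Phi(z)/G(z)$.
So~\eqref{eq:pf} reads
\[
M_n=V_nC+E_n,\qquad
V_n=\left[\binom{k+\mu_i-1}{\mu_i-1}\rho_i^k\right]_{0\le k<n,\ 1\le i\le m},
\]
and $\|E_n\|\le e^{o(n)}$ by the root test.
Put $D=\diag(\rho_1,\dots,\rho_m)$ and $W_n=V_nD^{-n}$.
The entries of $W_n$ are at most $n^m$ in magnitude.

The functions $(1-\rho_iz^{-1})^{-\mu_i}$ are linearly independent, and multiplying any of them by $\prod_k(1-\rho_kz^{-1})$ gives a polynomial in $z^{-1}$ of degree less than $m$.
Their coefficient sequences are therefore $m$ independent solutions of the order-$m$ recurrence with characteristic roots $\rho_1,\dots,\rho_m$.
It follows that $\det V_m\ne0$ and that the last $m$ rows of $V_n$ equal $\Gamma^{n-m}V_m$, where $\Gamma$ is the companion matrix of the recurrence.
As $\det\Gamma=\det D$, the last $m$ rows of $W_n$ have a nonzero determinant that does not depend on $n$.
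By Cramer's rule, the inverse of this block grows at most polynomially.
Thus $W_n$ changes the norm of any vector by at most a polynomial factor, in either direction.

Since $M_n=W_nD^nC+E_n$, we obtain, uniformly in $\xi\in\Cx^\kappa$,
\[
\|\xi\|^2+\|M_n\xi\|^2=e^{o(n)}\bigl(\|\xi\|^2+\|D^nC\xi\|^2\bigr).
\]
These are positive definite forms in the fixed dimension $\kappa$, so their determinants also agree up to a factor $e^{o(n)}$.
Using $\det(I+X^*X)=\det(I+XX^*)$ with $X=D^nC$, and expanding in principal minors, we arrive at
\[
\det(I+M_n^*M_n)=e^{o(n)}\sum_{S\subseteq\{1,\dots,m\}}\det(C_SC_S^*)\prod_{i\in S}|\rho_i|^{2n},
\]
where $C_S$ has rows $c_i$, $i\in S$.
The coefficient $\det(C_SC_S^*)$ is positive if $S$ is independent, and zero otherwise.
Take logarithms, divide by $2n$, and use~\eqref{eq:L}.
\end{proof}

\subsection{A Technical Lemma}
The next lemma establishes~\eqref{eq:tails} without moment assumptions.
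It can be skipped if $u_1$ and $s$ have finite variance.

\begin{lem}\label{lem:tails}
Let $u$ be entropy balanced. Then
(i) $H(\fl{u_1^n})<\infty$ for every $n$, and
(ii) Assumptions~\ref{as:G}--\ref{as:y} imply $H(\fl{s})<\infty$.
\end{lem}
\begin{proof}
(i) It suffices to treat large $n\ge2$, for which $v=u_1^n$ and all its projections onto hyperplanes have finite differential entropy.
Let $f$ be the density of $v$.
For a unit vector $\theta$, the quantity $q=\int_\R f(v+\lambda\theta)\,d\lambda$ is the density of the projection along $\theta$, evaluated at the projection of $v$.
So $\Ex|\log q|$ is finite for each $\theta$, and hence bounded on a set $T$ of directions with surface measure $|T|>0$.

We take one hit-and-run step~\cite{smith}.
Draw $\theta$ uniformly from $T$, independently of $v$, and then draw $\lambda$ with density $f(v+\lambda\theta)/q$.
This resamples one coordinate of $v$ from its conditional law, so $v'=v+\lambda\theta$ also has density $f$.
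Thus $\log q$ and $\log f(v')$ are integrable.
For any function $\psi\ge0$, polar coordinates centered at $v$ give
\begin{align}\label{eq:polar}
\Ex\bigl[q\,|\lambda|^{n-1}\psi(|\lambda|)\,\big|\,v\bigr]\le\frac{2}{|T|}\int f(x)\,\psi(\|x-v\|)\,dx.
\end{align}
With $\psi=1$, we see that $q|\lambda|^{n-1}$ has finite mean, so $\Ex\log^+|\lambda|<\infty$.
Also, $(q/f(v'))|\lambda|^{-1/2}\mathbf{1}_{\{|\lambda|\le1\}}$ has mean at most $4$, so $\Ex\log^+(1/|\lambda|)<\infty$.

Now take $\psi(r)=(1+r)^{-n-1}$, and call the right-hand side of~\eqref{eq:polar} $F(v)$.
Since $\log q$ and $\log|\lambda|$ are integrable, Jensen's inequality gives $\Ex\log F(v)>-\infty$.
The function $F$ is Lebesgue integrable and varies by at most a fixed factor on each unit cube.
Hence $Z=\sum_{k\in\mathbb{Z}^n}F(k)$ is finite, and Gibbs' inequality yields
\[
H(\fl{v})\le\Ex\log\frac{Z}{F(\fl{v})}<\infty.
\]

(ii) Fix $n$ so large that $\Phi_n$ has rank $\kappa$ and $I(s;y_1^n)=h(y_1^n)-h(u_1^n)$ is finite.
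By~\eqref{eq:system}, knowing $y_1^n$ and $\fl{u_1^n}$ confines $s$ to a set of fixed diameter.
Thus $H(\fl{s})\le I(s;y_1^n)+H(\fl{u_1^n})+\text{const}<\infty$.
\end{proof}

\end{document}
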